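\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lr}[2]{\langle #1,\,#2\rangle}
\newcommand{\regret}{\mathrm{Regret}_N^d}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\FP}{\mathrm{FP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Dynamic Regret and Equilibria in Continuous Online Learning:\\
A One-Lemma Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous Online Learning (COL) models iterative algorithms whose current
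decision determines the loss they face. Cheng, Lee, Goldberg and Boots showed
that sublinear dynamic regret in COL is equivalent to solving a variational
inequality, an equilibrium problem, or a fixed-point problem, and that
achieving it efficiently is PPAD-hard. We derive the whole equivalence from one
lemma, which takes one estimate in each direction. The idea is to linearize the
losses at a point that stays still while the learner moves. This merges three
separate parts of the original proof. It also avoids a continuity property used
there, which we show does not follow from the hypotheses. The same lemma
characterizes exactly the decision sequences with sublinear dynamic regret.
\end{abstract}

\section{INTRODUCTION}

An online learner picks decisions $x_1,x_2,\dots$ in a set $\XX$ and is charged
according to losses $l_1,l_2,\dots$. Its \emph{dynamic regret} compares each
decision with the best one for that round:
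\[
\regret=\sum_{n=1}^N\Big(l_n(x_n)-\min_{y\in\XX}l_n(y)\Big).
\]
An unrestricted opponent can force this quantity to grow linearly. In many
applications, however, the loss is a fixed continuous response to the learner's
own decision. \citet{cheng2020} formalized this situation as Continuous Online
Learning (COL). Their main theorem identifies sublinear dynamic regret in COL
with finding an equilibrium. In this paper we give a simpler proof of that
theorem.

\subsection{Definition of COL}

Let $\XX\subset\R^d$ be non-empty, compact and convex. Fix a norm
$\norm{\cdot}$ with dual norm $\norm{\cdot}_*$. The opponent holds a bifunction
$(x,y)\mapsto f_x(y)$ on $\XX\times\XX$ and answers the decision $x_n$ with
$l_n=f_{x_n}$. One calls $x$ the \emph{query argument} and $y$ the
\emph{decision argument}. Gradients are always taken in $y$. We work under the
hypotheses of \citet[Definition~1, Section~3 and Theorem~1]{cheng2020}.

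\begin{definition}\label{def:col}
The bifunction $f$ defines a \emph{convex COL problem} if
\begin{itemize}
\item[(A1)] for each $x\in\XX$, the function $f_x$ is convex and continuously
differentiable;
\item[(A2)] for each $y\in\XX$, the map $x\mapsto\nabla f_x(y)$ is continuous;
\item[(A3)] there is $G<\infty$ with $\norm{\nabla f_x(x)}_*\le G$ for all
$x\in\XX$.
\end{itemize}
\end{definition}

\subsection{Main Results}

We prove Theorem~1 of \citet{cheng2020} with no added assumption. As in that
paper, we use the \emph{gap function}
\[
\rho(x)=f_x(x)-\min_{y\in\XX}f_x(y)\ \ge 0,
\qquad\text{for which}\qquad
\regret=\sum_{n=1}^N\rho(x_n).
\]
Our only lemma says that $\rho$ tends to zero along a convergent sequence if and
only if the limit solves the associated variational inequality. Constant
sequences then give the equality of the three solution sets, and general
sequences give both directions of the equivalence with regret. For the hardness
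clause we keep the original reduction, which is already only a few lines long.

Two further results are not needed for the proof. Dynamic regret is sublinear
exactly when the average distance to the solution set vanishes
(Corollary~\ref{cor:mean}). And the map $x\mapsto\nabla f_x(x)$, whose
continuity the original proof uses, can be discontinuous under (A1)--(A3)
(Proposition~\ref{pr:example}).

\section{RELATED WORK}

The only earlier proof we know is that of \citet[Appendix~A.1]{cheng2020}; the
companion paper of \citet{lee2019} quotes the result without proof. Apart from
averaging and the hardness reduction, that proof has three parts. The first is a
cycle of three implications between the solution sets, based on first-order
optimality conditions. The second is a lemma that $\rho$ tends to zero at
solutions, based on continuity of $x\mapsto\nabla f_x(x)$. The third is a
level-set argument that points with small gap are near the solution set. This
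last part needs a semicontinuity property of $\rho$ that is not proved there.

By contrast, our Lemma~\ref{lm:key} does the work of all three parts, and uses
only (A1)--(A3) and the gradient inequality for convex functions. Its two
estimates have known sources. The upper estimate splits the gap at the solution,
as \citet{cheng2020} do for Lipschitz problems in the proof of their Theorem~4.
The lower estimate, with the limit along a segment that follows it, is the
device of \citet{minty1962}. Our contribution is the observation that these two
estimates suffice for the entire equivalence.

Related statements appear in neighboring fields. Convergence of approximate
equilibria to exact ones is studied as well-posedness \citep{bianchi2010}. The
equilibria of COL correspond to the stable points of performative prediction
\citep{perdomo2020}. For these, \citet{anagnostides2026} obtain sharper
PPAD-hardness results, also with quadratic losses.

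\section{PRELIMINARIES}

\paragraph{Notation}
We write $D_\XX$ for the diameter of $\XX$ and
$\dist(x,A)=\inf_{a\in A}\norm{x-a}$, with $\dist(x,\emptyset)=\infty$.

\paragraph{Convexity}
By (A1), for all $x,a,b\in\XX$,
\begin{equation}\label{eq:cvx}
\lr{\nabla f_x(b)}{a-b}\ \le\ f_x(a)-f_x(b)\ \le\ \lr{\nabla f_x(a)}{a-b}.
\end{equation}

\paragraph{Variational Inequalities, Equilibria and Fixed Points}
Put $F(x)=\nabla f_x(x)$, $\Phi(x,y)=f_x(y)-f_x(x)$ and
$T(x)=\argmin_{y\in\XX}f_x(y)$. The three problems ask for a point $z\in\XX$
such that
\begin{align*}
\VI(\XX,F):&\quad \lr{F(z)}{y-z}\ge0\quad\text{for all }y\in\XX,\\
\EP(\XX,\Phi):&\quad \Phi(z,y)\ge0\quad\text{for all }y\in\XX,\\
\FP(\XX,T):&\quad z\in T(z).
\end{align*}
An iterative algorithm \emph{solves} one of them if the distance from its
outputs to the solution set tends to zero.

\paragraph{Complexity}
A learner achieves sublinear dynamic regret \emph{in $poly(d)$} if, for each
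fixed $\epsilon>0$, it reaches a round $N$ with $\regret\le\epsilon N$ in time
polynomial in $d$. This is the property used in the original proof. It holds,
for example, if $\regret\le poly(d)\,N^{1-c}$ for a constant $c>0$ and $N$ rounds
take time $poly(d,N)$. Decisions are rational vectors written in binary. The
learner may know $\epsilon$ and may observe all of $l_n$. Its time may also
depend polynomially on the description length of the instance, on $G$ and
$D_\XX$, and on Lipschitz constants of the gradients.

Like the original proof, we start from the PPAD-hardness of Brouwer's problem.
This is the only outside result used to prove the theorem, and it enters only
the hardness clause.

\begin{proposition}[{\citealp[Theorem~3 and Lemma~1 of the arXiv
version]{rubinstein2018}}]\label{pr:brouwer}
There are constants $\epsilon_0,M>0$ for which the following problem is
PPAD-hard. Given a circuit describing a polynomial-time computable map
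$S:[0,1]^d\to[0,1]^d$ that is $M$-Lipschitz in $\norm{\cdot}_\infty$, find $x$
with $\norm{x-S(x)}_\infty\le\epsilon_0$.
\end{proposition}

\section{EQUIVALENCE AND HARDNESS}\label{sec:main}

We state the theorem with each direction of the equivalence written out.

\begin{theorem}[\citealp{cheng2020}]\label{th:main}
Let $f$ satisfy Definition~\ref{def:col}, and let $x_1,x_2,\dots\in\XX$ be any
decisions.
\begin{enumerate}
\item $\VI(\XX,F)$, $\EP(\XX,\Phi)$ and $\FP(\XX,T)$ have the same solution set
$X^\star$.
\item If $\dist(x_n,X^\star)\to0$, then $\regret=o(N)$.
\item If $\regret=o(N)$, then $\dist(\hat x_N,X^\star)\to0$, where $\hat x_N$ is
a decision with the smallest gap among $x_1,\dots,x_N$.
\end{enumerate}
Moreover, an algorithm that achieves sublinear dynamic regret in $poly(d)$ on
convex COL problems yields a polynomial-time algorithm for every problem in
PPAD.
\end{theorem}

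Thus a solver for any of the three problems becomes a learner by playing its
outputs, and a learner becomes a solver for all three by reporting its best
decision so far. Items 1--3 come from the following lemma.

\begin{lemma}\label{lm:key}
Let $u_k\to z$ in $\XX$. Then $\rho(u_k)\to0$ if and only if $z$ solves
$\VI(\XX,F)$.
\end{lemma}

The proofs are in Appendix~\ref{app:main}; the idea is as follows. It is
tempting to linearize $f_{u_k}$ at $u_k$ and pass to the limit. But then both
arguments of the gradient move, and (A2) says nothing about that. We instead
take limits of gradients only at a fixed decision argument: at $z$ to bound
$\rho$ from above, and at an arbitrary test point to bound it from below. Each
such limit is then (A2) itself.

\section{EXTENSIONS}\label{sec:ext}

Items 2 and 3 are not literal converses, since a learner can leave $X^\star$ on a
sparse set of rounds and keep its regret sublinear. Averaging the distances
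gives an exact statement. Proofs for this section are in
Appendix~\ref{app:ext}.

\begin{corollary}\label{cor:mean}
In a convex COL problem, $\regret=o(N)$ if and only if
$\sum_{n=1}^N\dist(x_n,X^\star)=o(N)$.
\end{corollary}

In particular, one need not evaluate $\rho$ to turn a learner into a solver. A
uniformly random decision among the first $N$ has expected distance $o(1)$ from
$X^\star$.

We next show that the choice of linearization point matters, and that the
gradient bound is needed.

\begin{proposition}\label{pr:example}
There is a convex COL problem in $\R^2$ for which $F$ is discontinuous at a point
of $X^\star$. There is also a bifunction satisfying (A1) and (A2), but not (A3),
for which item 2 of Theorem~\ref{th:main} fails.
\end{proposition}

Finally, we explain why ``in $poly(d)$'' has to bound the time needed to reach a
given average regret. A bound of the bare form $poly(d)\cdot o(N)$ is already
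met by grid search on the hard instances.

\begin{proposition}\label{pr:grid}
Let $f_x(y)=\frac12\norm{y-S(x)}_2^2$ with $S$ as in
Proposition~\ref{pr:brouwer}. Given the horizon $N\ge2$, grid search achieves
$\regret=O(d^2N/\log N)$.
\end{proposition}

\section{CONCLUSION}

The equivalence between dynamic regret and equilibria in COL follows from one
fact: the gap vanishes along a convergent sequence exactly when the limit is a
solution. Convexity and the gradient bound give this fact from continuity in
each argument separately. The equivalence is qualitative. Rates require more
structure, such as the $(\alpha,\beta)$-regularity studied by
\citet{cheng2020}.

\appendix

\section{Complete Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lm:key}}

Suppose $z$ solves the VI. For $x\in\XX$ and $y\in T(x)$, split
$\rho(x)=[f_x(x)-f_x(z)]+[f_x(z)-f_x(y)]$. By \eqref{eq:cvx}, (A3) and
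$\lr{\nabla f_z(z)}{z-y}\le0$,
\[
0\le\rho(x)\le G\norm{x-z}+\lr{\nabla f_x(z)}{z-y}
\le G\norm{x-z}+D_\XX\norm{\nabla f_x(z)-\nabla f_z(z)}_* .
\]
By (A2), the right side tends to zero along $x=u_k$.

Conversely, suppose $\rho(u_k)\to0$. For each $y\in\XX$, \eqref{eq:cvx} and (A2)
give
\[
\rho(u_k)\ \ge\ f_{u_k}(u_k)-f_{u_k}(y)\ \ge\ \lr{\nabla f_{u_k}(y)}{u_k-y}
\ \longrightarrow\ \lr{\nabla f_z(y)}{z-y},
\]
so $\lr{\nabla f_z(y)}{y-z}\ge0$. Given $w\in\XX$, take $y=z+t(w-z)$ with
$0<t\le1$, divide by $t$, and let $t\to0$. By (A1) we obtain
$\lr{\nabla f_z(z)}{w-z}\ge0$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Item 1}
By definition, the EP and the FP both say that $\rho(z)=0$. By
Lemma~\ref{lm:key} for the constant sequence $u_k=z$, so does the VI.

\paragraph{Item 2}
The lemma, applied to sequences in $X^\star$, shows that $X^\star$ is closed.
By compactness, every subsequence of $(x_n)$ therefore has a further subsequence
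converging to a point of $X^\star$, and $\rho$ tends to zero along it by the
lemma. Hence $\rho(x_n)\to0$, and the averages $\regret/N$ also tend to zero.

\paragraph{Item 3}
We have $\rho(\hat x_N)\le\regret/N\to0$. By the lemma, every cluster point of
$(\hat x_N)$ lies in $X^\star$. As $\XX$ is compact, $X^\star$ is then non-empty
and $\dist(\hat x_N,X^\star)\to0$.

\paragraph{Hardness}
We use the reduction of \citet{cheng2020}. Given $S$ as in
Proposition~\ref{pr:brouwer}, let $\XX=[0,1]^d$ and
$f_x(y)=\frac12\norm{y-S(x)}_2^2$. Since $\nabla f_x(y)=y-S(x)$, conditions
(A1)--(A3) hold, and $G$, $D_\XX$ and the Lipschitz constants are $O(\sqrt d)$
in the Euclidean norm. Run the learner, computing its feedback from $S(x_n)$,
and stop once $\norm{x_n-S(x_n)}_\infty\le\epsilon_0$. Because
\[
\rho(x)=\tfrac12\norm{x-S(x)}_2^2\ \ge\ \tfrac12\norm{x-S(x)}_\infty^2,
\]
we stop no later than the first round $N$ with
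$\regret\le\frac12\epsilon_0^2N$. This solves a PPAD-hard problem in polynomial
time. \qed

\section{Complete Proofs of Section~\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Corollary~\ref{cor:mean}}

Either condition implies $X^\star\ne\emptyset$, the first by item 3 and the
second by our convention on $\dist$. Put $\delta(x)=\dist(x,X^\star)$. By
\eqref{eq:cvx} and (A3), both $\rho$ and $\delta$ are at most
$K=(G+1)D_\XX$. The proofs of items 2 and 3 show, for any sequence in $\XX$,
that $\rho(u_k)\to0$ if and only if $\delta(u_k)\to0$. So for each $\epsilon>0$
there is $\eta>0$ such that $\rho(x)<\eta$ implies $\delta(x)<\epsilon$, and
$\delta(x)<\eta$ implies $\rho(x)<\epsilon$. Therefore
\[
\delta\le\epsilon+\frac K\eta\,\rho
\qquad\text{and}\qquad
\rho\le\epsilon+\frac K\eta\,\delta
\qquad\text{on }\XX .
\]
Average over $x_1,\dots,x_N$, let $N\to\infty$, and then let $\epsilon\to0$.
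\qed

\subsection{Proof of Proposition~\ref{pr:example}}

Let $\XX=\{(u,v):u^2\le v\le1\}$ with the Euclidean norm. For a query $x$ with
first coordinate $s$ and a decision $y=(u,v)$, put
\[
h_s(y)=\max\{4su-2s^2-v,\ 0\},\qquad
f_x(y)=\begin{cases}h_s(y)^2/(2s^2),&s\ne0,\\0,&s=0.\end{cases}
\]
Condition (A1) holds, with $\nabla f_x(y)=s^{-2}h_s(y)\,(4s,-1)$ for $s\ne0$.
For fixed $y$, this gradient is continuous at every $s\ne0$. It also vanishes
for all $s$ near $0$: if $v>0$ then $h_s(y)=0$ for $|s|\le v/4$, and if $v=0$
then $u=0$ and $h_s(y)=0$ for all $s$. This proves (A2). Since $v\ge u^2$, we
have $4su-2s^2-v\le2s^2-(u-2s)^2\le2s^2$, so (A3) holds with $G=2\sqrt{17}$.

Now $F(0,0)=0$, so the origin lies in $X^\star$. But $h_s(s,s^2)=s^2$, so
$F(s,s^2)=(4s,-1)$ for $s\neq0$, which tends to $(0,-1)$ as $s\to0$.

For the second claim, replace the denominator $2s^2$ by $2s^4$. The checks of
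(A1) and (A2) are unchanged, and the origin is still a solution. Each $f_x$ is
non-negative and vanishes at the origin, so $\rho(s,s^2)=\frac12$ for $s\ne0$.
The decisions $x_n=(1/n,1/n^2)$ thus converge to a solution and have
$\regret=N/2$. Here $\norm{F(x_n)}_2\ge n^2$, so (A3) fails. \qed

\subsection{Proof of Proposition~\ref{pr:grid}}

Let $k=\lfloor N^{1/(2d)}\rfloor\ge\frac12N^{1/(2d)}$, and divide $[0,1]^d$ into
$k^d\le\sqrt N$ equal cubes. Play each center once, at a cost of at most $d/2$
each. Then repeat the center with the smallest observed loss
$f_x(x)=\rho(x)$. By Brouwer's theorem $S$ has a fixed point, and some center
$c$ is within $1/(2k)$ of it in $\norm{\cdot}_\infty$. Hence
$\norm{c-S(c)}_\infty\le(M+1)N^{-1/(2d)}$, and
\[
\regret\le\frac d2\sqrt N+\frac d2(M+1)^2N^{1-1/d}.
\]
The claim follows from $N^{-1/d}=e^{-(\ln N)/d}\le d/\ln N$. \qed

\end{document}
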